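\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\def\Gap{{\mathbf{Gap}}}
\def\E{\mathbb{E}}
\def\Cov{\operatorname{Cov}}
\def\hT{\widehat T}

\title{Small World MCMC on Phylogenies:\\ Fast Mixing on Both Sides of the Reconstruction Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local Markov chains on phylogenetic trees can mix exponentially slowly. Guan and Stephens proposed long-range proposals and tempering as remedies and tested them on eight taxa. We study the Small-World sampler on $n$ taxa, with branch lengths that do not shrink with $n$. The sampler compounds a random number of prune-and-regraft moves, and its target is the posterior on topologies. With polynomially many sites, we prove that its spectral gap is at least inverse polynomial in $n$ in two regimes. In the first, ancestral states can be reconstructed from the leaves, and the data may come from a mixture of nearby trees. In the second, the tree is balanced and the ancestral signal decays geometrically. For the homogeneous tree the two regimes cover every number of states and every branch length except the critical one. Thus mixing stays polynomial across the phase transition at which the required sequence length jumps. For almost all trees, with arbitrary bounded branch lengths, we obtain a quasi-polynomial bound. In the first regime, Metropolis coupling and the STEEP sampler also converge in polynomially many steps, using nearest neighbor interchanges and two temperatures. All of these results follow from one property of the likelihood: every tree far from the generating tree can be improved by a bounded number of moves.
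\end{abstract}

\section{Introduction}

Bayesian phylogenetic inference is carried out by Markov chains on trees \citep{mrbayes}, and few guarantees on their convergence are available. Sharp results exist for the uniform distribution \citep{feray}. For a posterior, \citet{mv05,mv06} showed that local chains can need time exponential in the sequence length when the data come from a mixture of two trees. \citet{sv} proved fast mixing for data from one tree. Their branches are so short that a site rarely mutates twice in the whole tree, and their sequence length is exponential in the number of taxa.

\citet{gs} proposed two remedies for the example of Mossel and Vigoda. One is the Small-World sampler \citep{gk}, with long-range proposals obtained by compounding local ones. The other is STEEP, which, like the Equi-Energy sampler \citep{ee}, draws its proposals from the history of a heated chain. For a fixed number of taxa, any symmetric proposal that reaches every tree removes the dependence on the sequence length. The difficulty is the dependence on the number $n$ of taxa, because there are $e^{\Theta(n\log n)}$ trees and the long-range proposal knows nothing about the data.

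This paper gives polynomial bounds in $n$. The main one holds even in a regime where branches are so long that the leaves carry almost no information about deep ancestors. There a wrong tree can have errors on many scales at once, and detaching one leaf can cost far more likelihood than correcting a deep edge gains.

\medskip

We begin with the model. A \emph{tree} is an unrooted binary tree with leaf set $X$, $|X|=n\ge4$. Fix a number $r\ge2$ of states. Given a tree $T$ and parameters $\theta_e\in[0,1]$, declare each edge $e$ \emph{open} with probability $\theta_e$ and \emph{closed} otherwise, independently. Give each open cluster an independent uniform state. Equivalently, the edge $e$ has transition matrix $M_{\theta_e}$, where $M_\theta=\theta I+(1-\theta)\mathbf 1\mathbf 1^{\top}/r$. We write $\sigma_v$ for the state at $v$, $x$ for the states at the leaves, and $Q_{T,\theta}$ for the law of $x$. The case $r=4$ is the Jukes--Cantor model, where a branch of length $\ell$ has $\theta=e^{-4\ell/3}$. The case $r=2$ is the Cavender--Farris--Neyman model.

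The data are $N$ independent sites $x^1,\dots,x^N$ with law $\mu$. The prior is uniform on trees, with independent parameters on the edges. The target is the posterior
\[
\pi(T)\propto w(T)=\int\prod_{i=1}^NQ_{T,\theta}(x^i)\;\mathrm{prior}(d\theta).
\]
Its population counterpart is $L(T)=\max_\theta\E_\mu\log Q_{T,\theta}(x)\in[-n\log r,0]$.

\subsection{Assumptions}
Let $P=Q_{T^*,\theta^*}$ be the generating model. Expectations without a subscript refer to it. A \emph{clade} is the subtree of $T^*$ on one side of an edge, and its \emph{root} is its endpoint of that edge. The \emph{message} of a clade $A$ with root $v$ is the vector $m_A\in\mathbb R^r$ with entries
\[
m_A(i)=\frac{P(x_A\mid\sigma_v=i)}{P(x_A)}-1 .
\]
The entries sum to zero, and the Euclidean norm satisfies $|m_A|\le r$. For an edge $b$ of $T^*$, let $I_b$ be the mutual information between the leaves on its two sides.

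Fix $0<\gamma\le1/r$. We say that $A$ \emph{has signal} $s\in(0,1]$ if $P(\gamma s\le|m_A|\le s/\gamma)\ge\gamma$. We always assume A1, together with one of A2 and A3.
\begin{enumerate}
\item[A1] Every edge has $\gamma\le\theta^*_b\le1-\gamma$. The prior of each $\theta_e$ gives mass at least $\delta^{1/\gamma}$ to every subinterval of $[0,1]$ of length $\delta\le1/2$.
\item[A2] \emph{Persistent signal}: every clade has signal $1$, and $\gamma P\le\mu\le P/\gamma$.
\item[A3] \emph{Fading signal}: $\mu=P$, and $T^*$ can be rooted at an internal vertex $o$ and given numbers $s_v\in(0,1]$ with the following properties. For $v\ne o$, the clade $C_v$ of descendants of $v$ has signal $s_v$, and the edge $b$ above $v$ has $I_b\le s_v^4/\gamma$. If $u$ is the ancestor of $v$ at distance $j$, then
\begin{equation}\label{eq:decay}
\gamma^js_v\le s_u\le\gamma^{-1}e^{-\gamma j}s_v .
\end{equation}
\end{enumerate}
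Exponential priors on branch lengths satisfy A1. Section \ref{sec:app} derives A2 and A3 from conditions on the shape and branch lengths of $T^*$.

\subsection{Moves and agreement forests}
A subtree prune and regraft (SPR) move detaches a subtree and reattaches it on another edge. A nearest neighbor interchange (NNI) moves the subtree past a single vertex. Let $d(T,T')$ be the SPR distance. For $B\subseteq X$, the \emph{span} $T[B]$ is the smallest subtree containing $B$, and $T|B$ is the span with vertices of degree two suppressed. An \emph{agreement forest} for $T$ and $T'$ is a partition of $X$ into classes $B$ with $T|B=T'|B$, whose spans are disjoint in each tree. We use two published results.

\begin{theorem}[\citealp{allensteel}]\label{thm:AS}
Every tree has $2(n-3)$ NNI neighbors and $2(n-3)(2n-7)$ SPR neighbors. If $T$ and $T'$ have an agreement forest with $j+1$ classes, then $d(T,T')\le2j$.
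\end{theorem}

\begin{theorem}[\citealp{alon}]\label{thm:alon}
Consider a family of subgraphs of a tree, each with at most two components. If no more than $\nu$ of them are pairwise vertex-disjoint, then some set of at most $8\nu$ vertices meets them all.
\end{theorem}

\subsection{Spectral gap}
A lazy reversible chain with Dirichlet form $\mathcal E$ has spectral gap $\Gap=\inf_f\mathcal E(f)/\operatorname{Var}(f)$. From any start it is within $\epsilon$ of its stationary law $\pi$, in total variation, after $\Gap^{-1}\log(1/(\epsilon\min\pi))$ steps. Throughout, $C$ is a constant that depends only on $r$ and may change from line to line. We write $a\lesssim b$ for $a\le\gamma^{-C}b$.

\medskip

Section \ref{sec:main} states the algorithms and results. Section \ref{sec:land} proves the theorem on the likelihood, and Section \ref{sec:gap} deduces the bounds on convergence. Section \ref{sec:app} verifies the assumptions for several classes of trees. We end with what remains open.

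\section{Algorithms and Main Results}\label{sec:main}

\begin{algorithm}[Small-World sampler]\label{alg:sw}
Let $T$ be the current tree. Stay at $T$ with probability $1/2$. Otherwise do the following.
\begin{enumerate}
\item With probability $2/3$, let $T'$ be a uniform NNI neighbor of $T$.
\item In the remaining case, draw $j\ge1$ with probability $2^{-j}$, and obtain $T'$ by $j$ successive moves to a uniform SPR neighbor.
\item Move to $T'$ with probability $\min(1,w(T')/w(T))$.
\end{enumerate}
\end{algorithm}

The proposal is symmetric by Theorem \ref{thm:AS}. It reaches every tree within a bounded SPR distance with inverse polynomial probability. Our first theorem says that such jumps are enough.

\begin{theorem}\label{thm:land}
Assume A1, and A2 or A3. There are $k=k(r,\gamma)$ and $g\in(0,1]$ such that, for every tree $T$ with $d(T,T^*)>k$, some tree $T'$ satisfies
\[
d(T,T')\le k\qquad\text{and}\qquad L(T')\ge L(T)+g .
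\]
Under A2 we may take $k\le\gamma^{-C}$ and $g=1$. Under A3 we may take $g=n^{-a}$, with $a=a(r,\gamma)$.
\end{theorem}

The theorem allows several modes within distance $k$ of $T^*$, and the sampler jumps between them directly. Put $N_0=Ck\gamma^{-1}g^{-2}n^3\log^3(n/g)$.

\begin{theorem}\label{thm:sw}
Assume A1, and A2 or A3, and let $N\ge N_0$. With probability at least $1-e^{-n}$ over the data, Algorithm \ref{alg:sw} has
\[
\Gap\ge g\,n^{-Ck}.
\]
Its mixing time from the worst start is at most $Nn^{Ck}/g$.
\end{theorem}

The \emph{homogeneous tree} is a ball around a vertex of the $3$-regular tree, with one parameter $\theta$ on all edges. For $r=2$, the number of sites needed to recover such balanced trees jumps from logarithmic to polynomial in $n$ at the Kesten--Stigum threshold $2\theta^2=1$ \citep{mossel}. The sampler is polynomial on both sides.

\begin{corollary}\label{cor:hom}
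Fix $r\ge2$, a prior as in A1, and $\theta\in(0,1)$ with $2\theta^2\ne1$. There is a constant $a$ such that, for $N\ge n^a$ sites from the homogeneous tree, Algorithm \ref{alg:sw} has $\Gap\ge n^{-a}$ with probability at least $1-e^{-n}$.
\end{corollary}

\begin{remark}[What is counted]
The chain runs over all topologies and uses no knowledge of $T^*$, $\gamma$ or $k$. As in \citet{sv}, we count its steps and not the cost of evaluating $w$.
\end{remark}

\subsection{Tempering}
When the signal persists, heat can replace the long-range proposal. Let $\pi_t\propto\pi^{1/t}$. Let $H$ be any lazy $\pi_t$-reversible kernel that, with probability at least $1/3$, makes a Metropolis step with a uniform NNI proposal. The heated lazy NNI chain is one example.

\begin{algorithm}[Metropolis coupling, \citealp{geyer}]\label{alg:mc}
The state is a pair of trees with target $\pi\otimes\pi_t$. Stay with probability $1/2$. Otherwise choose uniformly among an NNI Metropolis step for the first tree, a step of $H$ for the second, and a Metropolis step that proposes to swap them.
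\end{algorithm}

\begin{algorithm}[STEEP, \citealp{gs}]\label{alg:steep}
Run an exploring chain with kernel $H$, and let $\xi_j$ be the empirical measure of its first $j$ states. At time $j$ the sampling chain follows Algorithm \ref{alg:sw}, except that the long-range proposal is $T'\sim\xi_j$ and is accepted with probability $\min\big(1,\frac{\pi(T')\pi_t(T)}{\pi(T)\pi_t(T')}\big)$.
\end{algorithm}

\begin{theorem}\label{thm:heat}
Assume A1 and A2, and let $N\ge N_0$. Put $V=(8n^2)^k$, and choose $t\ge1$ with $4\log(2V)\le N/t\le8\log(2V)$. With probability at least $1-e^{-n}$ over the data:
\begin{enumerate}
\item the kernel $H$ and Algorithm \ref{alg:mc} have spectral gaps at least $n^{-Ck^2}$;
\item for $0<\epsilon<1$ and any starting trees, the sampling chain of Algorithm \ref{alg:steep} is within $\epsilon$ of $\pi$ in total variation at every time $j\ge n^{Ck^2}\epsilon^{-3}$.
\end{enumerate}
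\end{theorem}

\begin{remark}[No equilibrium assumption]
Part 2 concerns STEEP with its actual empirical measure. The spectral bounds of \citet{gs} concern an idealized chain that proposes from $\pi_t$.
\end{remark}

\subsection{Connection with earlier work}
\citet{sv} treat general reversible models and the heat bath SPR chain, and obtain mixing time $50n$ by reducing likelihood to parsimony. That reduction is not available at constant branch lengths, and we know of no published polynomial bound there. \citet{rochsly} show, below the Kesten--Stigum threshold and for discretized branch lengths, that trees far from $T^*$ are easy to distinguish from it. Their result compares $T$ with $T^*$, whereas a Markov chain compares $T$ with its neighbors.

Several ideas in our proofs come from elsewhere. The rank condition across an edge is a standard phylogenetic invariant \citep{allman}. Quartets with disjoint legs were related to agreement forests by \citet{deen}. Analyzing local search through pieces with small boundary follows \citet{mustafa}. Routing canonical paths uphill to the mode follows \citet{ywj}.

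\section{The Likelihood Landscape}\label{sec:land}

This section proves Theorem \ref{thm:land}. Lemma \ref{lem:surgery} describes the move: it removes a set of leaves, rebuilds that set correctly, and leaves it independent of the rest. Lemma \ref{lem:rank} measures how badly a wrong tree must fit such a set. We then show, under each assumption, that for some set the gain exceeds the loss.

Fix $T$, and let $Q=Q_{T,\theta}$ attain $L(T)$. Since $\mu$ is positive, so is $Q$. For sets of leaves define
\[
D(Z)=\mathrm{KL}(P_Z\,\|\,Q_Z),\qquad K(Y)=D(X)-D(X\setminus Y).
\]
Both increase with the set. With $R=X\setminus Y$ and $\psi(y)=y-1-\log y\ge0$,
\begin{equation}\label{eq:K}
K(Y)=-\E\log\phi=\E\,\psi(\phi),\qquad\text{where }\phi=\frac{Q(x_Y\mid x_R)}{P(x_Y\mid x_R)}.
\end{equation}
Closing an edge of $T^*$ changes every probability by a factor between $\gamma$ and $1/\gamma$. So if $j$ edges of $T^*$ separate $Y$ from $R$, then
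\begin{equation}\label{eq:cut}
\Big|\log\frac{P(x)}{P(x_Y)P(x_R)}\Big|\le3j\log\frac1\gamma .
\end{equation}

\subsection{Cutting and rebuilding}
A \emph{block} is a connected set of vertices. Its \emph{boundary} consists of the edges with exactly one end in it. We use the same letter for a block and for its set of leaves. Deleting a set $S$ of edges splits a tree into blocks, and their nonempty leaf sets are the \emph{classes} of $S$.

A \emph{conflict} is a pair of disjoint leaf-to-leaf paths in $T^*$, called its \emph{legs}, such that the paths of $T$ with the same endpoints share an edge. A set of edges of $T^*$ \emph{breaks} the conflict if it contains an edge of a leg.

\begin{lemma}\label{lem:comb}
Let $S$ be a set of edges of a tree.
\begin{enumerate}
\item[(a)] $S$ can be enlarged to at most $3|S|$ edges so that each of its blocks has at most three boundary edges.
\item[(b)] For $k_0\ge3$, one can delete at most $3|S|/k_0$ edges so that each resulting block contains at most $k_0$ edges of $S$.
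\item[(c)] If $S$ lies in $T^*$ and breaks every conflict, then its classes form an agreement forest for $T$ and $T^*$.
\item[(d)] An agreement forest with $j+1$ classes is produced by $j$ edges of $T$, and by $j$ edges of $T^*$. If an edge is added in one tree, the new classes form an agreement forest, and adding at most one edge in the other tree produces the same classes.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A block with $p\ge4$ boundary edges has an edge with at least two of them on each side. Deleting it lowers the sum of $(p-3)_+$ over the blocks by one. That sum starts at no more than $2|S|$.

(b) Root the tree at a leaf, and take a lowest vertex with more than $k_0$ edges of $S$ below it. One of its children has between $k_0/3$ and $k_0$ such edges below it. Cut that child off and repeat.

(c) Any four leaves of a class can be paired by disjoint paths of $T^*$. These paths are not a conflict, so the four leaves have the same topology in $T$. Quartets determine a binary tree, so $T|B=T^*|B$ for each class $B$. If the spans of two classes met in $T$, they would share an edge, because $T$ is binary. This would give an unbroken conflict.

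(d) Any $j+1$ disjoint subtrees can be separated by $j$ edges. An added edge splits at most one class $B$, and does so along an edge of $T|B=T^*|B$.
\end{proof}

\begin{lemma}\label{lem:surgery}
Take an agreement forest for $T$ and $T^*$, and let $Y_0$ be the union of some classes $Y_1,\dots,Y_q$. Let $W_i\supseteq T[Y_i]$ be disjoint blocks of $T$ with at most $p$ boundary edges in all. Suppose the span of every class lies in one $W_i$ or misses them all. Let $B_1,\dots,B_l$ be the other classes inside these blocks, and $R$ the set of leaves outside them. Then some tree $T'$ with $d(T,T')\le2p$ carries the model
\[
Q_R\otimes P_{Y_0}\otimes P_{B_1}\otimes\dots\otimes P_{B_l}.
\]
\end{lemma}

\begin{proof}
Start from $T^*|Y_0$, in which the classes $Y_i$ span disjoint subdivisions of the trees $T|Y_i$. Graft the subtrees of $W_i$ that hang from $T[Y_i]$ onto the corresponding edges, in the same order. If $Y_i$ is a single leaf, use its pendant edge. Discard branches without leaves, suppress vertices of degree two, and join the result to $T|R$ by a new edge if $R\ne\emptyset$. Call this tree $T'$.

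The boundary edges of the $W_i$ have at most $p+1$ classes in $T$, and these form an agreement forest for $T$ and $T'$. So $d(T,T')\le2p$. The sets $R,Y_0,B_1,\dots,B_l$ have disjoint spans in $T'$. The first has its topology in $T$, and the others have their topologies in $T^*$. Give each span the parameters of the required marginal, and put $\theta=0$ on all other edges.
\end{proof}

\subsection{The cost of a conflict}

\begin{lemma}\label{lem:color}
Color the leaves red and blue. Let $W$ be a block of $T^*$ with $p$ boundary edges and leaves of both colors. Then $W$ contains an all-red clade and a disjoint all-blue clade whose roots are at distance at most $p+3$.
\end{lemma}

\begin{proof}
Single leaves are clades, so such pairs exist. Choose one whose roots are closest, joined by the path $u_0,\dots,u_\ell$. For $2\le i\le\ell-2$, suppose the clade hanging from $u_i$ lies in $W$. If it has one color, it forms a closer pair with one of the two chosen clades. If it has both, the children of a minimal two-colored subclade form a closer pair. So each of these $\ell-3$ clades, taken with its connecting edge, contains a boundary edge.
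\end{proof}

One edge of $T$ cannot carry two separate correlations. The next lemma makes this quantitative, even when the two correlations have very different sizes.

\begin{lemma}\label{lem:rank}
There is $\eta\ge\gamma^C$ with the following property. Let $A_1,\dots,A_4$ be disjoint clades with roots $v_i$ and signals $s_i$, where $s_1/s_2$ and $s_3/s_4$ lie in $[\gamma^6,\gamma^{-6}]$. Suppose the paths $v_1v_2$ and $v_3v_4$ are disjoint and have length at most $23$, and some edge of $T$ separates $A_1\cup A_3$ from $A_2\cup A_4$. Then, for every set $Z$ of leaves containing the four clades,
\[
\sum_{i=1}^4\frac{D(Z)-D(Z\setminus A_i)}{s_i^4}\ge\eta .
\]
\end{lemma}

\begin{proof}
Suppose not. Write $a_i$ for the data on $A_i$ and $z$ for the data on the rest of $Z$. Let $\phi_i=Q(a_i\mid a_{-i},z)/P(a_i\mid a_{-i},z)$. As in \eqref{eq:K}, the $i$th numerator is $\E\,\psi(\phi_i)$. So we can fix $z$ with $\E[\psi(\phi_i)\mid z]<\eta s_i^4$ for all $i$. Everything below is conditional on $z$.

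\emph{Step 1: the hidden covariance has full rank.} Let $\mathcal H\subset\mathbb R^r$ be the space of vectors with sum zero, and let $u_i\in\mathcal H$ be the centered indicator vector of $\sigma_{v_i}$. Let $G$ be the cross-covariance of $(u_1,u_3)$ with $(u_2,u_4)$, an operator on $\mathcal H\oplus\mathcal H$. We claim that its least singular value is at least $\gamma^C$.

Let $y$ and $y'$ be the vertices of the two paths that are nearest to each other. They are distinct, and neither is an endpoint. By the Markov property,
\[
G=\operatorname{diag}(\Pi_1,\Pi_3)^{\top}\,\Sigma\,\operatorname{diag}(\Pi_2,\Pi_4).
\]
Here $\Sigma$ is the covariance of the indicator vectors of $(\sigma_y,\sigma_{y'})$, and $\Pi_i$ is the conditional transition matrix from $y$ or $y'$ to $v_i$. The entries of each $M_{\theta^*_b}$ lie in $[\gamma^2,1]$. So each value of $(\sigma_y,\sigma_{y'})$ has probability at least $\gamma^{12}$, and $\Sigma\succeq\gamma^{12}I$ on $\mathcal H\oplus\mathcal H$.

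Each $\Pi_i$ is a product of at most $23$ matrices $\operatorname{diag}(M\beta)^{-1}M\operatorname{diag}(\beta)$. Here $M$ belongs to an edge, and $\beta$ is the likelihood of the part of $z$ beyond that edge. Since $\max\beta/\min\beta\le\gamma^{-4}$, each factor has least singular value at least $\gamma^5$. Finally, $\Pi_i^\top$ preserves $\mathcal H$. The claim follows.

\emph{Step 2: a finite grid on which $Q$ is close to $P$.} Let $\epsilon<1$ be a power of $\gamma$, chosen below. Draw $a_1,\dots,a_4$ independently from their unconditional laws under $P$. Closing the four edges above the clades shows that this product law is at most $\gamma^{-4}P(\cdot\mid z)$. Apply a permutation of the states to each $a_i$ separately. This gives a grid of $(r!)^4$ points $c=(c_1,\dots,c_4)$, each with the same law as $a$.

Since $\psi(y)\ge\min(1,\log^2y)/3$, the probability that $|\log\phi_i(c)|>\epsilon s_i^2$ for some $i$ and $c$ is at most $12(r!)^4\gamma^{-4}\eta/\epsilon^2$. Choose $\eta$ so that this is less than $\gamma^4$. Then we can fix $a$ such that
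\[
\gamma s_i\le|m_{A_i}(a_i)|\le s_i/\gamma,\qquad|\log\phi_i(c)|\le\epsilon s_i^2\qquad\text{for all $i$ and $c$}.
\]
Let $h(c)=\log[Q(c\mid z)/P(c\mid z)]$. Changing only $c_i$ changes $h$ by the same amount as $\log\phi_i$, hence by at most $2\epsilon s_i^2$.

\emph{Step 3: comparison of covariances.} Let $p$ be the law on the grid proportional to $P(c\mid z)$. Permuting states preserves $P(a_i)$ and permutes the entries of the message. So $p$ is generated by drawing the states $\sigma_{v_i}$, and then drawing the $c_i$ independently with probabilities $(1+m_{A_i}(c_i)(\sigma_{v_i}))/r!$.

Let $F_i$ be the unit vector along $m_{A_i}(c_i)$, and let $t_i=|m_{A_i}(a_i)|/(r-1)$. For $m\in\mathcal H$, the average of $mm^\top$ over permutations of the entries is $|m|^2/(r-1)$ times the projection on $\mathcal H$. Hence $\E_p[F_i\mid\sigma]=t_iu_i$, and
\[
\Cov_p(F_i,F_j)=t_it_j\Cov(u_i,u_j)\qquad(i\ne j).
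\]
Let $p'\propto pe^h$, which is proportional to $Q(c\mid z)$. We claim that
\begin{equation}\label{eq:cov}
\|\Cov_{p'}(F_i,F_j)-\Cov_p(F_i,F_j)\|\lesssim\epsilon\,t_it_j\qquad(i\in\{1,3\},\ j\in\{2,4\}).
\end{equation}
By symmetry assume $s_1\le s_3$. Put $h_0(c)=h(a_1,a_2,c_3,c_4)$, and let $p''\propto pe^{h_0}$, viewed as a joint law of $(\sigma,c)$. In total variation,
\[
\|p'-p''\|\lesssim\epsilon s_1^2\quad\text{on the grid},\qquad\|p''-p\|\lesssim\epsilon s_3^2 .
\]
The first error is allowed in \eqref{eq:cov} for every pair, and the second for the pair $(3,4)$. The laws $p$ and $p''$ have the same conditional law given $(\sigma,c_3,c_4)$. So under either one,
\[
\Cov(F_1,F_2)=t_1t_2\Cov(u_1,u_2),\qquad\Cov(F_1,F_4)=t_1\Cov(u_1,F_4),
\]
and $\Cov(F_3,F_2)=t_2\Cov(F_3,u_2)$. Applying the second bound to the right-hand sides proves \eqref{eq:cov}.

Now view $p'$ as a matrix with rows $(c_1,c_3)$ and columns $(c_2,c_4)$. Summing over the state at one end of the separating edge of $T$ shows that its rank is at most $r$. Subtracting the product of its marginals lowers the rank by one. So the matrix with blocks $\Cov_{p'}(F_i,F_j)/(t_it_j)$ has rank at most $r-1$. By \eqref{eq:cov} it is within $\gamma^{-C}\epsilon$ of $G$. This contradicts Step 1 when $\epsilon$ is a high enough power of $\gamma$.
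\end{proof}

\subsection{Proof of Theorem \ref{thm:land} for a fading signal}
Assume A3. In this subsection, constants and $O(\cdot)$ may depend on $r$ and $\gamma$.

\emph{Step 1: an agreement forest determined by the fit.} Call $v\ne o$ \emph{bad} if $K(C_u)>\eta s_u^4/5$ for some $u\in C_v$, and declare $o$ bad. The bad vertices form a subtree containing $o$. A \emph{tip} is a bad vertex with no bad child. A tip $v\ne o$ satisfies $K(C_v)>\eta s_v^4/5$. Call a vertex \emph{special} if it is $o$, is a tip, or has at least two bad children. Let $S$ be the set of edges at special vertices.

We claim that $S$ breaks every conflict. A block of $S$ is a single special vertex, a clade without bad vertices, or a path of bad vertices with such clades attached. Blocks of the last two kinds have at most two boundary edges. The legs of an unbroken conflict therefore lie in disjoint blocks $W,W'$ with at most three boundary edges and no special vertex. (If both legs lie in one block of $S$, split it between them.)

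Color the leaves by the two sides of the shared edge of $T$, and apply Lemma \ref{lem:color} to $W$ and $W'$. The four clades obtained avoid $o$, so they have the form $C_v$. They contain no tip, so their roots are not bad. By \eqref{eq:decay}, Lemma \ref{lem:rank} applies with $Z=X$. It gives $\eta\le4\eta/5$, a contradiction.

Assign to each special vertex $z$ a tip $v(z)$ at or below it, using each tip at most three times. For a branching vertex, go to its second bad child and then always to the first; this rule is injective.

\emph{Step 2: choice of a scale.} A tip $v$ has \emph{level} $i$ if $2^{-i-1}<s_v\le2^{-i}$. Let $n_i$ be the number of tips of level $i$. Choose $j$ to maximize $2^{-j}n_j$, and put $s=2^{-j}$. Then
\begin{equation}\label{eq:levels}
n_i\le2^{i-j}n_j\qquad\text{for all }i .
\end{equation}
Fix an integer $h_0$ with $\gamma^{-5}e^{-4\gamma h_0}\le\eta/10$.

Suppose every tip of level $j$ is within distance $h_0$ of $o$. Then $n_j=O(1)$, and \eqref{eq:decay} gives $s_v\ge\gamma s_o\ge\gamma^{h_0+1}s/2$ for every $v$. By \eqref{eq:levels} there are $O(1)$ tips in all. So $d(T,T^*)\le2|S|=O(1)$, which we exclude by taking $k$ large.

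Hence a constant fraction of the tips of level $j$ are farther than $h_0$ from $o$. For such a tip $v$, let $u$ be its ancestor at distance $h_0$, and $b$ the edge above $u$. Then $I_b\le\eta s_v^4/10$ and $K(C_u)\ge K(C_v)$, so
\begin{equation}\label{eq:surplus}
K(C_u)-I_b\ge\eta s^4/160 .
\end{equation}
Each $u$ comes from at most $2^{h_0}$ tips, and $\gamma^{h_0}s/2\le s_u\le s/\gamma$. By \eqref{eq:decay}, a line of descent contains $O(1)$ of these vertices $u$. So at least $c_1n_j$ of the clades $C_u$ are pairwise disjoint, for a constant $c_1>0$. Call them \emph{candidates}, and add the edge above each candidate to $S$.\emph{Step 3: choice of a candidate.} A candidate may be entangled in $T$ with many other classes, so that extracting it alone takes many moves. We extract most of those classes along with it.

Let $h_1$ be a large constant, on which the implied constants below do not depend. Call an edge of $S$ \emph{heavy} if it is the edge above a candidate, or if it meets a special $z$ whose tip $v(z)$ has level at most $j+h_1$. Call the other edges of $S$ \emph{light}. By \eqref{eq:levels} there are $O(2^{h_1}n_j)$ heavy edges. An edge $b$ at $z$ has $I_b=O(s_{v(z)}^4)$, so
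\[
\sum_{b\text{ light}}I_b=O\Big(\sum_{i>j+h_1}2^{i-j}n_j2^{-4i}\Big)=O(2^{-3h_1}n_js^4).
\]
A tip inside a candidate has $s_v\ge\gamma^{h_0+1}s/2$. So for large $h_1$, every edge of $S$ inside a candidate is heavy.

Call a class \emph{essential} if its block in $T^*$ has a heavy boundary edge. There are $O(2^{h_1}n_j)$ essential classes, and every candidate is a union of them. By Lemma \ref{lem:comb}(c,d), $T$ splits into blocks, one for each class. Merge neighboring blocks until each contains exactly one essential class, and call the results \emph{regions}.

For a candidate, let $p$ be the total number of boundary edges of the regions of its classes. Let $\lambda$ be the sum, over the inessential classes in these regions, of $I_b$ over their boundary edges $b$ in $T^*$. All these edges are light. Different candidates have different regions. So the average of $p$ over the candidates is $O(2^{h_1})$, and that of $\lambda$ is $O(2^{-3h_1}s^4)$. Some candidate has both at most three times their averages. Fixing $h_1$ large, we obtain a candidate $C_u$ with
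\[
p=O(1),\qquad\lambda\le\eta s^4/320 .
\]

\emph{Step 4: the gain.} Apply Lemma \ref{lem:surgery} to $Y_0=C_u$ and its regions, and let $Y=X\setminus R$. We get $d(T,T')=O(1)$ and
\[
L(T')-L(T)\ge K(Y)-\E\log\frac{P(x)}{P(x_R)P(x_{C_u})\prod_iP(x_{B_i})}.
\]
By the chain rule, the last expectation is at most the sum over $B\in\{C_u,B_1,\dots,B_l\}$ of the mutual information between $B$ and $X\setminus B$. By the chain rule again, each such term is at most the sum of $I_b$ over the boundary edges of $B$. Since $K(Y)\ge K(C_u)$, inequality \eqref{eq:surplus} gives
\[
L(T')-L(T)\ge\eta s^4/320 .
\]
Finally, every leaf has $s_v\ge\gamma$, and every vertex has a descendant leaf within distance $\log_2n$. By \eqref{eq:decay}, $s\ge\gamma^{1+\log_2n}$. \qed

\subsection{Proof of Theorem \ref{thm:land} for a persistent signal}
Assume A2. Now no edge is cheap to cut, so one move must correct many errors to pay for itself. Let $\kappa+1$ be the least number of classes in an agreement forest for $T$ and $T^*$. Let $k_0\le\gamma^{-C}$ be a large integer, chosen at the end, and put $k=36(k_0+1)$. The relation $\lesssim$ will not depend on $k_0$.

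Suppose that $d(T,T^*)>k$, so that $\kappa\ge k_0$, and that no tree within distance $k$ of $T$ gains $1$. We shall break all conflicts with fewer than $\kappa$ edges, contrary to Lemma \ref{lem:comb}(c).

\emph{Step 1: clusters.} By Lemma \ref{lem:comb}(a,d), some agreement forest is produced by a set $S$ of at most $3\kappa$ edges of $T^*$, and also by a partition of $T$ into blocks with at most three boundary edges each. By parts (b) and (a), $T^*$ splits into $M\le28\kappa/k_0$ blocks, called \emph{clusters}. Each has at most three boundary edges and contains at most $k_0$ edges of $S$.

Let $Y$ be the union of one or two clusters. Add their boundary edges to $S$, and match them in $T$ by part (d). Then $Y$ is a union of at most $2(k_0+1)$ classes, whose blocks in $T$ have at most nine boundary edges each. By Lemma \ref{lem:surgery}, a tree within distance $k$ carries $Q_R\otimes P_Y$. Use \eqref{eq:K}, \eqref{eq:cut}, the identity $-\log\phi=\psi(\phi)+1-\phi$, and $\E\phi=1$. They give
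\[
1>\E_\mu\log\frac{P(x_Y)}{Q(x_Y\mid x_R)}\ge\gamma K(Y)-\frac1\gamma-18\log\frac1\gamma .
\]
Hence $K(Y)\lesssim1$.

\emph{Step 2: two clusters have few conflicts.} Consider the conflicts each of whose legs lies in one of the clusters of $Y$. Suppose $\nu\ge1$ of them are pairwise disjoint. Separate their legs by deleting fewer than $2\nu$ edges inside the clusters. The boundary sizes of the resulting blocks sum to at most $4\nu+6\le10\nu$. So for at least $\nu/2$ of the conflicts, both blocks have at most $20$ boundary edges.

Each of these conflicts gives four clades by Lemma \ref{lem:color}. Remove these quadruples from $X$ one after another. By Lemma \ref{lem:rank}, each removal lowers $D$ by at least $\eta/4$. So $\nu\eta/8\le K(Y)\lesssim1$. By Theorem \ref{thm:alon}, a set $S_Y$ of edges with $|S_Y|\lesssim1$ breaks all the conflicts considered.

Delete the cluster boundaries and the sets $S_Y$ for single clusters $Y$, and apply Lemma \ref{lem:comb}(a). This leaves $\lesssim M$ blocks, called \emph{parts}. Each part $B$ has at most three boundary edges, satisfies $K(B)\lesssim1$, and has $T|B=T^*|B$. It remains to deal with the overlaps between their spans in $T$.

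\emph{Step 3: an edge of $T$ serves few parts.} For an edge $e$ of $T$ with sides $U$ and $U'$, put
\[
J_e=\log\frac{Q(x)}{Q(x_U)Q(x_{U'})}\le\log r .
\]
Multiplying $\theta_e$ by $1-\tau$ replaces $Q$ by $(1-\tau)Q+\tau Q_U\otimes Q_{U'}$. As $Q$ is optimal, differentiating at $\tau=0$ gives $\E_\mu e^{-J_e}\le1$. Hence $\E e^{-J_e}\le1/\gamma$ and $\E J_e^2\lesssim1$.

Let $e$ be an edge of $T[B]$, splitting the part $B$ into $B'$ and $B''$. Fix an edge $b=b(B,e)$ of $T^*[B]$ that gives the same split. Let $\omega_b$ be the indicator that $b$ is closed, divided by its probability. Let $\zeta_B$ be the product of these variables over the boundary of $B$. Define
\[
\chi_{B,e}=\zeta_B(1-\omega_b),\qquad J^*_{B,e}=\log\frac{P(x_B)}{P(x_{B'})P(x_{B''})}.
\]
Both are $\lesssim1$ in absolute value. Weighting by $\zeta_B$ leaves the law of $x_B$ unchanged, and weighting by $\zeta_B\omega_b$ makes it $P_{B'}\otimes P_{B''}$. So $\E[J^*_{B,e}\chi_{B,e}]$ is at least the mutual information between $B'$ and $B''$.

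That information is bounded below. By Lemma \ref{lem:color}, $B'$ and $B''$ contain clades whose roots are within distance $6$. Let $m'$ and $m''$ be their messages. The joint density of these clades, relative to the product law, is $1+\rho\langle m',m''\rangle/r$ with $\rho\ge\gamma^6$. Under the product law, $\langle m',m''\rangle$ is bounded by $r^2$, and by symmetry its second moment is $\E|m'|^2\,\E|m''|^2/(r-1)$. By A2 and Pinsker's inequality,
\[
\E[J^*_{B,e}\chi_{B,e}]\ge c_0\qquad\text{for some }c_0\ge\gamma^C.
\]

Say that $e$ \emph{serves} $B$ if $\E[J_e\chi_{B,e}]\ge c_0/2$. For fixed $e$, the variables $\chi_{B,e}$ of different parts are orthogonal. Indeed, $1-\omega_{b(B,e)}$ has mean zero and is independent of all the other factors. By Bessel's inequality, $e$ serves $\lesssim1$ parts.

\emph{Step 4: a part is served almost everywhere.} Fix $B$, and let $R=X\setminus B$. Let $b_i=b(B,e_i)$, $1\le i\le q$, be distinct edges such that $e_i$ does not serve $B$. We show that $q\lesssim1$.

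For a small $\epsilon>0$, put $\tau=\epsilon/\sqrt q$ and
\[
\Delta_j=\prod_{i\le j}(1-\tau+\tau\omega_{b_i}),\qquad\E_j[\,\cdot\,]=\E[\,\cdot\;\zeta_B\Delta_j].
\]
Thus $\E_j$ refers to the model in which the boundary of $B$ is closed and the parameters of $b_1,\dots,b_j$ are multiplied by $1-\tau$. If $\epsilon^2\le\gamma$, then
\[
\E(\Delta_j-1)^2\le e^{\epsilon^2/\gamma}-1\le2\epsilon^2/\gamma .
\]

Let $f=\log[P(x_B)/Q(x_B\mid x_R)]$. It equals $J^*_{B,e_j}-J_{e_j}$ plus three terms: a function of each side of $e_j$, and a function of $x_R$. When the boundary of $B$ is closed, the law of each of these terms does not depend on whether $b_j$ is open. Therefore
\[
\E_{j-1}f-\E_jf=\tau\,\E\big[(J^*_{B,e_j}-J_{e_j})\,\chi_{B,e_j}\,\Delta_{j-1}\big].
\]
With $\Delta_{j-1}$ replaced by $1$, the last expectation is at least $c_0/2$. By the Cauchy--Schwarz inequality, the replacement changes it by $\lesssim\epsilon$. Choosing a suitable $\epsilon\ge\gamma^C$ and summing over $j$, we get
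\[
\E_0f-\E_qf\ge\epsilon c_0\sqrt q/4 .
\]

Under $\E_q$, the data $x_B$ are independent of $x_R$ and have some law $P'_B$. Hence
\[
\E_qf\ge-\mathrm{KL}(P'_B\|P_B)\ge-\log\E\Delta_q^2\ge-1 .
\]
On the other hand, \eqref{eq:K}, \eqref{eq:cut} and $\zeta_B\le\gamma^{-3}$ give
\[
\E_0f\le\gamma^{-3}K(B)+1+9\log(1/\gamma)\lesssim1 .
\]
So $q\lesssim1$.

\emph{Step 5: counting.} Delete every edge $b(B,e)$ for which $e$ does not serve $B$. By Step 4 this leaves $\lesssim M$ blocks. If $e$ lies in the span of a new block inside $B$, then that block contains $b(B,e)$. So it is the only such block inside $B$, and $e$ serves $B$. By Step 3, each edge of $T$ lies in $\lesssim1$ of the new spans.

Root $T$. When two spans share an edge, the top vertex of one lies in the other. Hence $\lesssim M$ pairs of spans share an edge. For each such pair, delete $S_Y$, where $Y$ is the union of the clusters containing the two blocks. Every conflict is now broken. We have deleted $\lesssim M\le28\kappa/k_0$ edges, which is less than $\kappa$ for a suitable $k_0\le\gamma^{-C}$. \qed

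\section{Spectral Gaps}\label{sec:gap}

We first pass from $L$ to the posterior, and then bound variances along uphill paths.

\begin{lemma}\label{lem:conc}
If $N\ge N_0$, then with probability at least $1-e^{-n}$ we have $|N^{-1}\log w(T)-L(T)|\le g/4$ for every $T$.
\end{lemma}

\begin{proof}
Let $1/\delta=\lceil64rn/g\rceil$, and consider the grid $\{0,\delta,\dots,1-\delta\}$. Entrywise, $M_\theta\le(1+2r\delta)M_{\theta'}$ if $\theta-\delta\le\theta'\le\theta$, and also if $\theta=0$ and $\theta'\le\delta$. Two facts follow. Every model is at most $e^{g/16}$ times a grid model on the same tree. Every grid model is at most $e^{g/16}$ times each model in a box of prior mass at least $\delta^{2n/\gamma}$.

So $L(T)$ is within $g/16$ of the best expected log-likelihood on the grid, and $N^{-1}\log w(T)$ is within $g/8$ of the best empirical one. There are at most $(2n)^n\delta^{-2n}$ grid models, and each gives every $x$ probability at least $(\delta/r)^n$. By Hoeffding's inequality and a union bound, all their empirical and expected log-likelihoods agree to within $g/16$, with the stated probability.
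\end{proof}

From now on we work on this event. Let $V=(8n^2)^k$, which bounds the size of an SPR ball of radius $k$. Let $\mathcal B$ be that ball around $T^*$. For $T\notin\mathcal B$, let $T^+$ be the tree given by Theorem \ref{thm:land}, so that $w(T^+)\ge e^{gN/2}w(T)$. A maximizer $\hT$ of $w$ therefore lies in $\mathcal B$. For the other trees of $\mathcal B$, put $T^+=\hT$. Iterating $T\mapsto T^+$ reaches $\hT$ in at most $h=1+g^{-1}n\log r$ steps.

\begin{lemma}\label{lem:path}
If $gN/t\ge2\log(2V)$, then $\pi_t(\hT)\ge1/(2V)$, and for every $f$,
\begin{equation}\label{eq:poinc}
\sum_T\pi_t(T)\big(f(T)-f(\hT)\big)^2\le2h\sum_{T\ne\hT}\pi_t(T)\big(f(T)-f(T^+)\big)^2 .
\end{equation}
\end{lemma}

\begin{proof}
A tree $T$ has at most $V$ preimages outside $\mathcal B$, each of mass at most $\pi_t(T)/(2V)$. Sum the geometric series. The trees whose path passes through a given $T\ne\hT$ have mass at most $2\pi_t(T)$. Likewise $1\le2\pi_t(\mathcal B)\le2V\pi_t(\hT)$. Now apply the Cauchy--Schwarz inequality along each path.
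\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sw}]
We have $d(T,T^+)\le2k$ and $w(T^+)\ge w(T)$. So the sampler moves from $T$ to $T^+$ with probability at least $V^{-2}/6$. The left side of \eqref{eq:poinc} with $t=1$ bounds the variance of $f$. Hence $\Gap\ge1/(12hV^2)$. By Lemma \ref{lem:conc}, $\log(1/\min\pi)\le CnN$, which gives the mixing time.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:heat}]
One SPR move lowers $L$ by at most $\log r$. Indeed, $Q\le r\,Q_U\otimes Q_{U'}$ for the sides $U,U'$ of the pruned edge, and the new tree carries this product.

An SPR move is a sequence of at most $n$ NNI moves through SPR neighbors of the starting tree. So $T$ is joined to $T^+$ by a simple NNI path of length at most $2kn$ that stays within SPR distance $2k$ of $T$. Each tree on the path has $\pi_t$-mass at least
\[
e^{-(2k\log r+1)N/t}\,\pi_t(T)\ge n^{-Ck^2}\pi_t(T).
\]
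Each NNI step lies on at most $V^2$ of these paths. With \eqref{eq:poinc} this gives
\begin{equation}\label{eq:hot}
\sum_T\pi_t(T)\big(f(T)-f(\hT)\big)^2\le n^{Ck^2}\mathcal E_H(f),
\end{equation}
and hence the bound on $\Gap(H)$. The ratio $\pi/\pi_t$ is largest at $\hT$, so Lemma \ref{lem:path} also gives
\begin{equation}\label{eq:ratio}
\pi\le2V\pi_t,\qquad\pi(\hT)\ge\pi_t(\hT)\ge1/(2V).
\end{equation}

For Algorithm \ref{alg:mc}, compare values of $f$ along
\[
(T,T')\to(T,\hT)\to(\hT,T)\to(\hT,\hT).
\]
Average the squared increments over $\pi\otimes\pi_t$. The first is bounded by \eqref{eq:hot}. The second is a swap that is always accepted, from a state of mass at least $\pi(T)/(2V)$. The third is bounded by \eqref{eq:hot} and \eqref{eq:ratio}, with an extra factor $4V^2$. So each average is at most $n^{Ck^2}$ times the Dirichlet form of the coupled chain. This proves part 1.

For Algorithm \ref{alg:steep}, let $S_\xi$ be the kernel of the sampling chain with long-range proposal $\xi$. Each row of $S_\xi$ is within $\|\xi-\pi_t\|$ of the same row of $S_{\pi_t}$. The kernel $S_{\pi_t}$ preserves $\pi$, and by \eqref{eq:ratio} each of its rows is at least $\pi/(12V)$. Condition on the exploring chain. For any $l<j$, the distance from $\pi$ at time $j$ is at most
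\begin{equation}\label{eq:steep}
e^{-l/(12V)}+\sum_{i=j-l+1}^j\E\|\xi_i-\pi_t\|,
\end{equation}
where the expectation is now over the exploring chain.

If that chain is stationary, then $\operatorname{Var}\xi_i(T)\le2\pi_t(T)/(i\,\Gap(H))$. Lemma \ref{lem:path} at temperature $2t$ gives $\sum_T\sqrt{\pi_t(T)}\le2V$. For an arbitrary start, note that $\log(1/\min\pi_t)\le n^{Ck}$. So for $i\ge n^{Ck^2}$, the chain is within $i^{-1/2}$ of stationarity after $\lceil\sqrt i\,\rceil$ steps. Together these bounds give
\[
\E\|\xi_i-\pi_t\|\le n^{Ck^2}i^{-1/2}.
\]
Taking $l=\lceil12V\log(2/\epsilon)\rceil$ in \eqref{eq:steep} proves part 2.
\end{proof}

\section{Applications}\label{sec:app}

In this section the prior is fixed, and all parameters lie in a fixed interval $[\theta_-,\theta_+]\subset(0,1)$. The estimates on messages are of a standard kind \citep{ekps,sly}.

Let $f$ be a function of one state with mean $0$ and variance $1$. Suppose a function $Z$ of the leaves of a clade $A$ has conditional mean $\alpha f(\sigma_v)$ given the root state. Then $\E[Zm_A]=\alpha f$, so
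\begin{equation}\label{eq:cs}
\E|m_A|^2\ge\alpha^2/\E Z^2 .
\end{equation}
Since $|m_A|\le r$, a bound $\E|m_A|^2\ge c$ with $c\le1$ gives signal $1$ whenever $\gamma\le c/(2r^2)$. Below, $\Theta_{vy}$ is the product of the parameters on the path from $v$ to $y$, and $|y|$ is the distance of $y$ from the root of the clade.

\subsection{Short branches and typical trees}
Suppose $2\theta_-^2>1$. In the Jukes--Cantor model this allows branch lengths below $\frac38\log2\approx0.26$. Take $Z=\sum_y2^{-|y|}f(x_y)/\Theta_{vy}$, summed over the leaves of $A$. Then $\alpha=1$. Grouping pairs of leaves by their last common ancestor $u$ gives
\begin{equation}\label{eq:ks}
\E Z^2\le\sum_{u\in A}4^{-|u|}\Theta_{vu}^{-2}\le\sum_{i=0}^{\text{height}(A)}(2\theta_-^2)^{-i}.
\end{equation}
So A2 holds for $\mu=P$ and every topology, with $\gamma$ independent of $n$.

Now let $\theta_-$ be arbitrary, and suppose every clade has a leaf within distance $h$ of its root. Using that leaf in \eqref{eq:cs} gives A2 with $\gamma=e^{-O(h)}$, and so $k=e^{O(h)}$. Bounded $h$ gives polynomial bounds. Under the uniform and the Yule--Harding laws on trees, $h=O(\log\log n)$ with probability tending to one \citep{essw}. So for almost all trees and arbitrary bounded branch lengths, Theorems \ref{thm:sw} and \ref{thm:heat} give gaps at least $\exp(-(\log n)^{O(1)})$, once $N\ge n^3(\log n)^{O(1)}$.

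\subsection{Long branches}
Root $T^*$ at an internal vertex, and put $c_v=\sum_y\Theta_{vy}^2$, summed over the leaves below $v$. Write $m_v$ for the message of $C_v$.

\begin{lemma}\label{lem:fade}
Suppose there are $A<\infty$ and $\lambda<1$ such that $c_u\le A\lambda^jc_v$ whenever $u$ is the ancestor of $v$ at distance $j$. Suppose also that $\E|m_v|^2=O(c_v)$, which is automatic for $r=2$. Then A3 holds for $\mu=P$, with $\gamma$ independent of $n$.
\end{lemma}

\begin{proof}
Passing a message across an edge multiplies it by the parameter of the edge. Let $m'$ and $m''$ be messages arriving at a vertex across two of its edges. The two sets of leaves have joint density $1+\langle m',m''\rangle/r\ge1-\theta_+$ relative to the product law. Their combined message $m$ satisfies, entrywise,
\[
1+m=\frac{(1+m')(1+m'')}{1+\langle m',m''\rangle/r}.
\]
So for $p=2,4$, the moment $\E|m|^p$ is the expectation under the product law of a smooth function $F(m',m'')$, with $F(m',0)=|m'|^p$ and $F(0,m'')=|m''|^p$. Both messages have mean zero. A second order expansion in each variable gives
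\begin{equation}\label{eq:rec}
\E|m|^p=\E|m'|^p+\E|m''|^p+O\big(\E|m'|^2\,\E|m''|^2\big).
\end{equation}

For $r=2$, write $m'=(a,-a)$ and $m''=(b,-b)$. Averaging $(a+b)^2/(1+ab)$ over the sign of $b$ gives $(a^2+b^2-2a^2b^2)/(1-a^2b^2)\le a^2+b^2$. So second moments are subadditive, and $\E|m_v|^2\le2c_v$.

For any $r$, take $Z=\sum_y\Theta_{vy}f(x_y)$. Then $\alpha=c_v$, and
\[
\E Z^2\le\sum_y\Theta_{vy}^2\sum_{u\text{ on the path }vy}c_u=O(c_v).
\]
So $\E|m_v|^2\asymp c_v$ by \eqref{eq:cs}. A vertex with two children has $c_v=\theta_1^2c_1+\theta_2^2c_2$. The cross term in $c_v^2$ absorbs the error in \eqref{eq:rec}, so $\E|m_v|^4=O(c_v^2)$ by induction. By the Paley--Zygmund and Markov inequalities, $C_v$ has signal $s_v=\sqrt{c_v/A}$ for small enough $\gamma$. These numbers satisfy \eqref{eq:decay}.

Let $z_v$ be the second moment of the message about $\sigma_v$ from the leaves outside $C_v$. If the parent $u$ of $v$ is not the root, then \eqref{eq:rec} gives $z_v\le(1+O(c_u))z_u+O(c_u)$. If $u$ is the root, it gives $z_v=O(c_u)$. The $c_u$ decay geometrically along the ancestors of $v$, so $z_v=O(c_v)$. Mutual information is at most the $\chi^2$ divergence from the product law. Hence the edge $b$ above $v$ has $I_b\le z_v\E|m_v|^2=O(s_v^4)$.
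\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:hom}]
Let $a_h=\E|m_v|^2$ for a vertex $v$ at height $h$. It decreases with $h$, because the states at one depth are a noisy function of those at the previous depth.

Suppose the limit is positive. Every clade contains a clade $C_v$ whose root is within distance one of its own, so A2 holds.

Suppose the limit is zero. Then $2\theta^2<1$ by \eqref{eq:cs} and \eqref{eq:ks}. By \eqref{eq:rec}, $a_{h+1}=2\theta^2a_h(1+O(a_h))$. So the $a_h$ are summable, and then $a_h=O((2\theta^2)^h)$. Since $c_v=(2\theta^2)^h$, up to a factor $3/2$ at the root, Lemma \ref{lem:fade} gives A3.

In both cases Theorem \ref{thm:sw} applies.
\end{proof}

This argument does not need the location of the reconstruction threshold. At $2\theta^2=1$, inequality \eqref{eq:ks} gives A2 with $1/\gamma=O(\log n)$, and hence a quasi-polynomial bound.

\subsection{Mixtures of trees}
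Suppose every clade of $P$ has signal $1$. Let $\mu$ be any mixture of tree models, each of which coincides with $P$ after at most $q$ edges are closed in each of the two trees. Every component is then within a factor $e^{O(q)}$ of $P$ at every $x$. So A2 holds with $\gamma$ independent of $n$.

Exchanging two taxa, as in the experiment of \citet{gs}, has $q=2$ however far apart they are. The five-taxon mixture of \citet{mv06} also satisfies A2. For that mixture the unheated local chains have mixing time exponential in $N$. So the dependence on $N$ in Theorems \ref{thm:sw} and \ref{thm:heat} cannot be achieved by those chains.

\section{Discussion}

Compounding a random number of SPR moves gives polynomial mixing on phylogenies with constant branch lengths, and this does not require that ancestral states be recoverable. When the signal persists, one move corrects enough errors to pay for the edges it cuts. When the signal fades, the move cuts a few generations above an error, where edges are cheap.

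We have not obtained a polynomial bound for every tree with bounded branch lengths. The main missing case is an unbalanced tree in which a clade with small signal $s$ lies next to a clade with strong signal. Cutting the weak clade off costs about $s^2$, while an error near its root may cost only $s^4$. An improving move would have to reattach the rebuilt clade accurately. Our results on tempering are also limited to a persistent signal. Under A3 the gains occur on about $\log n$ scales, so a geometric ladder of temperatures is the natural one to study.

The exponents in our bounds are large and give no guidance on run lengths. The chains also act on topologies, with branch lengths integrated out. A bound for a chain that updates topologies and branch lengths together would need a local substitute for the step in Lemma \ref{lem:surgery} that resets many parameters at once.

\end{document}
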